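# On the Bias of a Skewed Kernel Density Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Park and Kim (2000) combined a kernel density estimator with two of its tangent lines to obtain bias of order $h^4$. We give a short proof of their bias theorem, based on one Taylor expansion in two scale parameters. It uses no moment of the derivative of the kernel, and it requires four continuous derivatives of the density only near the point of estimation. The printed theorem needs two repairs: the factor $1+5\lambda$ in its constant must be $1+6\lambda$, and conditions on the kernel must be added. We prove the corrected theorem for symmetric, nonnegative, absolutely continuous kernels with finite fourth moment, under a tail condition which we show to be necessary.

## 1. Introduction

An ordinary kernel density estimator with bandwidth $h$ has bias of order $h^2$, and many devices are available for lowering this order. General accounts are given by Silverman (1986) and Wand and Jones (1995).

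One device is skewing, in which a curve is fitted slightly away from the point of interest and then evaluated at that point. Choi and Hall (1998) used it in local linear regression, and the weights and shifts below are theirs. Cheng, Choi, Fan and Hall (2000) applied it to locally parametric density estimation. Kim, Park and Kim (2000), henceforth KPK, applied it to the tangent lines of the kernel estimator. Their proof expands three expectations separately, carries the moments of both $K$ and $K'$, and then combines the coefficients.

Kim, Kim and Park (2003) observed that the KPK estimator is a fourth-order kernel estimator, related to the generalized jackknife of Schucany and Sommers (1977). This gives a second route to the bias: compute the moments of the equivalent kernel and apply the usual expansion for higher-order kernels. We have not been able to consult the text of the 2003 paper, and we claim no priority for the corrected constants below.

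In this paper we treat the shift as a random variable with the same variance as the kernel. We give the shift a scale $a$ and the kernel a scale $b$, so that their joint second-order effect is a multiple of $a^2+b^2$. Taking tangent lines amounts to applying $1-a\,\partial/\partial a$, which turns this into $b^2-a^2$, and the estimator has $a=b=h$. The bias constant is read off from the same expansion. No moment of $K'$ or of the equivalent kernel is computed, or even assumed finite. Differentiation in a scale parameter is familiar from generalized jackknifing (Jones and Foster, 1993); here it is applied to the shift alone.

Section 2 states the results and explains the two repairs. Section 3 checks the constant on an exactly solvable example. The proofs are in the Appendix.

## 2. The Skewed Estimator

### 2.1 The Estimator

Let $X_1,\dots,X_n$ be independent with density $f$. Throughout, $K$ is a bounded, symmetric probability density, $\mu_j=\int u^jK(u)\,du$, and we assume

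**(K1)** $K$ is absolutely continuous on bounded intervals, and $\mu_4<\infty$.

Write $\hat f(t)=(nh)^{-1}\sum_iK\{(t-X_i)/h\}$ and $\hat f'(t)=(nh^2)^{-1}\sum_iK'\{(t-X_i)/h\}$. Fix $\lambda>0$ and put $l=\{(1+2\lambda)\mu_2/(2\lambda)\}^{1/2}$. The KPK estimator is

$$\tilde f(x)=\frac{\lambda\hat f_-(x)+\hat f(x)+\lambda\hat f_+(x)}{1+2\lambda},\qquad \hat f_\pm(x)=\hat f(x\pm lh)\mp lh\,\hat f'(x\pm lh).$$

Let $Z$ take each of the values $\pm l$ with probability $\lambda/(1+2\lambda)$, and the value $0$ otherwise. Let $U$ be independent of $Z$ with density $K$. We write $E^*$ for expectation over these auxiliary variables only. The choice of $l$ gives

$$E^*Z^2=\mu_2=E^*U^2,\qquad E^*Z^4=l^2\mu_2. \tag{1}$$

In this notation,

$$\tilde f(x)=E^*\big[\hat f(x+hZ)-hZ\hat f'(x+hZ)\big]=\frac1{nh}\sum_iL\Big(\frac{x-X_i}{h}\Big), \tag{2}$$

where $L(u)=E^*[K(u+Z)-ZK'(u+Z)]$ is the equivalent kernel. Our tail condition is

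**(K2)** There are constants $C$ and $M>0$ such that $|L(u)|\le C|u|^{-5}$ for almost all $|u|\ge M$.

This holds whenever $K(u)+|K'(u)|=O(|u|^{-5})$. In particular, (K1) and (K2) hold for the Gaussian and logistic kernels and for every absolutely continuous kernel of compact support, such as the Epanechnikov kernel.

**Theorem 2.1 (Bias of $\tilde f$).** *Assume (K1) and (K2), and let $f$ have four continuous derivatives in a neighborhood of $x$. Then, as $h\to0$,*

$$E\tilde f(x)-f(x)=B(x)h^4+o(h^4),\qquad B(x)=\frac{f^{(4)}(x)}{24}\Big\{\mu_4-\frac{3(1+6\lambda)}{2\lambda}\,\mu_2^2\Big\}.$$

The bias does not depend on $n$. Hence the condition $nh\to\infty$ of KPK is not needed, and their remainder $o\{h^4+(nh)^{-1/2}\}$ follows. Nothing is assumed about the density away from $x$, where it may be unbounded.

**Theorem 2.2 (Variance of $\tilde f$).** *Assume in addition that $\int K'^2<\infty$. Then, as $h\to0$,*

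$$\operatorname{Var}\tilde f(x)=\frac{f(x)}{nh}V(\lambda)+o\{(nh)^{-1}\},\qquad V(\lambda)=\int L^2 .$$

**Remark 2.1 : The constants.** KPK print $1+5\lambda$ in place of $1+6\lambda$ in $B(x)$. Section 3 shows directly that the printed value is incorrect. For the variance, squaring $L$ and using the symmetry of $K$ gives

$$\begin{aligned}(1+2\lambda)^2V(\lambda)={}&(1+2\lambda^2)\int K^2+4\lambda\int K(t)\{K(t+l)-lK'(t+l)\}\,dt\\&+2\lambda^2\int K(t-l)\{K(t+l)-2lK'(t+l)\}\,dt\\&+\lambda(1+2\lambda)\mu_2\int\{K'(t)^2-K'(t-l)K'(t+l)\}\,dt.\end{aligned}$$

The printed formula omits the products of $K$ with $K'$, and has $K$ for $K'$ in the last product.

**Remark 2.2 : Other shifts.** The proof of Theorem 2.1 applies to any bounded symmetric $Z$ with $E^*Z^2=\mu_2$, provided (K1) holds and the corresponding $L$ satisfies (K2). The expression in braces is then $\mu_4-6\mu_2^2-3E^*Z^4$. The case $\lambda=\infty$ is $Z=\pm\mu_2^{1/2}$, for which this equals $\mu_4-9\mu_2^2$. Under these conditions the bound $O(h^3)$ in Remark 2.1 of KPK improves to $O(h^4)$.

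### 2.2 Conditions on the Kernel

KPK list neither (K1) nor (K2). Condition (K1) is implicit in their work, since $B(x)$ contains $\mu_4$ and their proof needs $\int uK'(u)\,du=-1$, an integration by parts. Differentiability almost everywhere would not suffice. For the uniform kernel $K'=0$ almost everywhere, and the bias is $\mu_2f''(x)h^2+o(h^2)$.

Condition (K2) cannot be weakened.

**Proposition 2.3 (Necessity of the tail condition).** *Suppose that (K1) holds and (K2) fails. Then there are a density $f$ vanishing near $x$ and sequences $h_j\to0$ and $n_j$, with $n_jh_j\to\infty$, along which $E\tilde f(x)$ either fails to exist as a finite number or is not $O\{h_j^4+(n_jh_j)^{-1/2}\}$.*

Thus, among kernels satisfying (K1), Theorem 2.1 covers exactly those for which the KPK expansion can hold for all locally smooth densities.

**Remark 2.3 : Moments do not imply (K2).** Skorski (2019) used narrow spikes to show that moments of a kernel cannot replace its decay in bias bounds, and the same idea applies here. Let $K(u)=c\sum_{j\ge1}\big(e^{-j^2}-\big||u|-j^2\big|\big)_+$, with $c$ chosen so that $\int K=1$. Then $K$ is Lipschitz, and all moments of $K$ and $|K'|$ are finite. For large $j$ and $j^2-e^{-j^2}<u-l<j^2$, the points $u$ and $u+l$ lie outside the support of $K$, while $K'(u-l)=c$. There $L(u)\ge\lambda lc/(1+2\lambda)$, so (K2) fails.

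## 3. Numerical Results

Let $f$ and $K$ both be the $N(0,1)$ density, and take $x=0$ and $\lambda=1/2$, so that $l^2=2$. Then $E\hat f$ is the $N(0,1+h^2)$ density. With $w=h^2/(1+h^2)$, equation (2) gives exactly

$$\frac{E\tilde f(0)}{f(0)}=(1-w)^{1/2}\,\frac{1+(1+2w)e^{-w}}{2}=1-\frac98w^2+O(w^3).$$

The following values come from this formula.

| $h$ | 0.4 | 0.2 | 0.1 | 0.05 | limit |
|---|---|---|---|---|---|
| $\{E\tilde f(0)-f(0)\}/\{h^4f(0)\}$ | −0.772 | −1.017 | −1.096 | −1.118 | −1.125 |

Since $f^{(4)}(0)=3f(0)$, $\mu_2=1$ and $\mu_4=3$, Theorem 2.1 gives the limit $-9/8$. The constant printed by KPK gives $-15/16$. Their remainder cannot absorb the difference, since it is $o(h^4)$ when $h=n^{-1/9}$.

## Appendix : Proofs

### Proof of Theorem 2.1

Write $T_hg=h^{-1}\int L\{(x-y)/h\}g(y)\,dy$, so that $E\tilde f(x)=T_hf$ by (2).

*Step 1: the expansion.* Let $g$ be any compactly supported $C^4$ function, and put

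$$G(a,b)=E^*g(x+aZ+bU).$$

The function $g_h(t)=h^{-1}\int K\{(t-y)/h\}g(y)\,dy$ equals $E^*g(t+hU)$, so $G(a,h)=E^*g_h(x+aZ)$. By (K1), $g_h'(t)=h^{-2}\int K'\{(t-y)/h\}g(y)\,dy$. Therefore

$$T_hg=E^*\big[g_h(x+hZ)-hZg_h'(x+hZ)\big]=(1-a\partial_a)G\,\big|_{a=b=h}. \tag{A.1}$$

Since $\mu_4<\infty$, we may differentiate four times under $E^*$. Thus $G$ is $C^4$, and $\partial_a^i\partial_b^jG(0,0)=g^{(i+j)}(x)\,E^*Z^i\,E^*U^j$ for $i+j\le4$. Odd moments vanish, so by (1)

$$G(a,b)=g(x)+\frac{\mu_2g''(x)}{2}(a^2+b^2)+\frac{g^{(4)}(x)}{24}\big(l^2\mu_2a^4+6\mu_2^2a^2b^2+\mu_4b^4\big)+R(a,b).$$

Here $R$ is $C^4$ and all its derivatives of order at most four vanish at the origin. Hence $R(h,h)=o(h^4)$ and $\partial_aR(h,h)=o(h^3)$.

The operator $1-a\partial_a$ multiplies $a^ib^j$ by $1-i$. It sends $a^2+b^2$ to $b^2-a^2$, which vanishes at $a=b$. So (A.1) gives

$$T_hg=g(x)+\frac{g^{(4)}(x)}{24}\big(\mu_4-6\mu_2^2-3l^2\mu_2\big)h^4+o(h^4), \tag{A.2}$$

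and $6\mu_2^2+3l^2\mu_2=3(1+6\lambda)\mu_2^2/(2\lambda)$.

*Step 2: localization.* Fix $\delta>0$ such that $f$ is $C^4$ on a neighborhood of $I=[x-\delta,x+\delta]$. Given $\varepsilon>0$, choose a compactly supported $C^4$ function $g$ with $g=f$ on $I$ and $\int|f-g|\le\varepsilon$. (Multiply $f$ by a smooth cutoff equal to one on $I$, and approximate the rest of $f$ in $L^1$ by a smooth function with compact support outside $I$.) For $h\le\delta/M$, condition (K2) gives

$$|T_h(f-g)|\le h^{-1}C(h/\delta)^5\varepsilon=C\delta^{-5}\varepsilon h^4,$$

with the integral converging absolutely. Together with (A.2), this yields

$$\limsup_{h\to0}\big|h^{-4}\{T_hf-f(x)\}-B(x)\big|\le C\delta^{-5}\varepsilon .$$

Let $\varepsilon\to0$. ∎

### Proof of Theorem 2.2

By (2),

$$nh\operatorname{Var}\tilde f(x)=\int L(u)^2f(x-hu)\,du-h(T_hf)^2 .$$

The last term tends to zero by Theorem 2.1. Take $\delta$ as above. Since $K$ and $K'$ are square integrable, so is $L$, and the integral over $|u|\le\delta/h$ tends to $f(x)\int L^2$ by dominated convergence. For small $h$, the rest of the integral is at most $C^2(h/\delta)^{10}h^{-1}$ by (K2), and this tends to zero. ∎

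### Proof of Proposition 2.3

Let $S=\{y:|y-x|\ge1\}$. Since (K2) fails, for each $j$ there is $t_j\ge j$ such that $|u|^5|L(u)|>j$ on a subset of $\{t_j\le|u|\le2t_j\}$ of positive measure. Put $h_j=1/t_j$ and $k_j(y)=h_j^{-5}L\{(x-y)/h_j\}$. Then $\|k_j\|_{L^\infty(S)}\ge j/32$, and $h_j^{-4}T_{h_j}f=\int_Sk_jf$ for every density $f$ on $S$.

Suppose first that infinitely many of these norms are infinite, and pass to that subsequence. Choose densities $f_j$ on $S$ with $\int|k_j|f_j=\infty$. For $f=\sum_{j\ge1}2^{-j}f_j$, the estimator has no finite expectation at any $h_j$.

Otherwise, discard the finitely many infinite norms. The uniform boundedness principle gives $r\in L^1(S)$ for which $\int_Sk_jr$ is unbounded in $j$. The same is true of the positive or the negative part of $r$. Normalizing that part gives a density $f$ with $T_{h_j}f\ne O(h_j^4)$.

In both cases take increasing integers $n_j\ge h_j^{-9}$. Then $n_jh_j\to\infty$ and $(n_jh_j)^{-1/2}\le h_j^4$, which completes the proof. ∎
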